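# Certified Shapley Interactions for Fixed Transformers: Head Dimension Sets the Cost of Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are #P-hard already for one attention layer, but the known reduction writes each instance into the weights. A deployed transformer keeps its weights. We ask what certified explanations cost when the model is fixed and only its $d$ tokens and the precision $\varepsilon=2^{-b}$ vary. For every transformer with analytic activations and head dimension $h$, causal or bidirectional and of any depth, we deterministically enclose all token Shapley values in time
$$\tilde O(d)\cdot\exp\!\big(O\big((b/\log b)^{h/(h+1)}\big)\big).$$
This is near-linear in the context length and *subpolynomial* in $1/\varepsilon$. The method also certifies higher-order interactions and sparse Fourier explanations. We then prove that, under the Exponential Time Hypothesis, the dependence on $b$ is optimal for every $h$, up to the constant in the exponent. Our algorithm compresses the game into a tensor train, whose rank is optimal in the same sense unconditionally.

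## 1 Introduction

Shapley values and interactions describe how features contribute to a prediction, individually and jointly. Since they sum over exponentially many coalitions, they are usually sampled. The standard guarantee requires on the order of $\varepsilon^{-2}$ model evaluations and holds only with high probability.

VeriDAP (Anonymous, 2026) obtains deterministic bounds by partitioning the coalitions into pieces on which the game is almost additive. It certifies a vision transformer with 23 players, but has exponential worst-case cost. Its authors prove #P-hardness for a single attention layer and conclude that architectural restrictions do not yield tractability. However, their reduction builds a new network for every instance. Transformers admit a different question, because one set of weights serves every context length:

*For one fixed transformer, how much does it cost to certify $b$ bits of its token interactions?*

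**Our contributions.** For analytic activations, such as GELU and SiLU, the answer is governed by
$$\Gamma_h(b):=(b/\log b)^{h/(h+1)},$$
where $h$ is the dimension of the queries and keys. Depth, width, weights and the number of heads enter our upper bound only through constants.

**An algorithm that is subpolynomial in the error.** We compress the game, with uniform error $2^{-b}$, into a tensor train of rank $2^{O(\Gamma_h(b))}$, independently of the context length. In particular, all $d$ Shapley values can be certified to any inverse-polynomial error in time $d^{1+o(1)}$. Asymptotically, this is less than one forward pass with standard quadratic attention.

**A matching lower bound.** For every $h$, a fixed one-block classifier has #P-hard Shapley values and requires time $2^{\Omega(\Gamma_h(b))}$ under the Exponential Time Hypothesis. The logit of this classifier is explainable in polynomial time, so the hardness appears only in its predicted probability.

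## 2 Preliminaries

**Notation.** Let $[d]:=\{1,\dots,d\}$. We identify $s\in\{0,1\}^d$ with a subset of $[d]$, take $\log$ to base two, and write $[t^r]F$ for a power series coefficient. Constants may depend on the model, but never on $d$, $b\ge2$, or the input. The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$.

### 2.1 Analytic Transformers

Call a map *admissible* if it is real-analytic and, on each box, can be evaluated to $n$ bits in time polynomial in $n$. Examples are rational affine maps, GELU, SiLU, tanh, gated units, layer normalisation with a positive stabilising constant, and their compositions.

**Definition 2.1 (Analytic Transformer).** An analytic transformer with $L$ layers, $H$ heads and head dimension $h\geq1$ consists of admissible maps $Q_{\ell a},K_{\ell a}:\mathbb R^m\to\mathbb R^h$, $V_{\ell a}:\mathbb R^m\to\mathbb R^m$ and $F_\ell:\mathbb R^{m(H+1)}\to\mathbb R^m$. On tokens $z_i^0=z_i\in[-1,1]^m$, $i\in[d]$, it computes
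$$o^\ell_{ia}=\frac{\sum_{j\in J(i)}e^{\langle Q_{\ell a}(z_i^{\ell-1}),K_{\ell a}(z_j^{\ell-1})\rangle}\,V_{\ell a}(z_j^{\ell-1})}{\sum_{j\in J(i)}e^{\langle Q_{\ell a}(z_i^{\ell-1}),K_{\ell a}(z_j^{\ell-1})\rangle}},\qquad z_i^\ell=F_\ell(z_i^{\ell-1},o^\ell_{i1},\dots,o^\ell_{iH}).\tag{1}$$
Here $J(i)=[d]$ (*bidirectional*) or $J(i)=[i]$ (*causal*). The output $f$ is the first coordinate of $z_d^L$.

The map $F_\ell$ contains the residual connections, normalisation and MLP. Mean pooling followed by a read-out is one further layer with zero queries. Bounded positional encodings are part of the tokens.

### 2.2 Token Games

Given input tokens $x_j$ and baseline tokens $y_j$ in binary, the *value function* $v(s)$ evaluates $f$ with $z_j=x_j$ if $s_j=1$ and $z_j=y_j$ otherwise. Marginal value functions are averages of these games. We consider the interaction indices
$$\mathcal I(S)=\int_0^1\mathbb E_{T\sim p}\Big[\sum_{U\subseteq S}(-1)^{|S\setminus U|}v(T\cup U)\Big]\,d\mu(p),\tag{2}$$
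where $T$ contains each player outside $S$ independently with probability $p$, and $\mu$ is a probability measure with rational, polynomial-time computable moments.

The uniform measure gives Shapley interactions and, at singletons, the Shapley values $\varphi_i$ (Owen, 1972; Grabisch & Roubens, 1999). Point masses at $1/2$ and $0$ give Banzhaf interactions and Möbius coefficients. The Fourier coefficient $\hat v(S)$ is $(-2)^{-|S|}$ times the Banzhaf interaction.

A *tensor train of rank $R$* is a function $\tilde v(s)=\beta^\top A_1(s_1)\cdots A_d(s_d)\gamma$ with $R\times R$ matrices $A_j(0),A_j(1)$.

## 3 Compressing Transformer Games

Additive pieces cannot give an efficient algorithm here. Consider $v(s)=(|s|/d)^2$, which arises from pooling and squaring. Suppose that two affine functions with gap at most $\varepsilon$ enclose $v$ on a subcube. The second difference along two disjoint groups of $k$ free players gives $2k^2/d^2\le2\varepsilon$. Hence a partition into such subcubes has at least $2^{(1-2\sqrt\varepsilon)d-1}$ pieces. We therefore use a multiplicative representation. Full proofs are in Appendix A.

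**Theorem 3.1 (Compression).** *For every analytic transformer of head dimension $h$, there are a constant $C$ and a deterministic algorithm that, given $x,y,b$, computes a rational tensor train $\tilde v$ of rank at most $2^{C\Gamma_h(b)}$ with*
$$\max_s|v(s)-\tilde v(s)|\le2^{-b},$$
*using $O(d\log^C(2d)\,2^{C\Gamma_h(b)})$ bit operations.*

*Proof Sketch.* We deform the model by a parameter $t$, so that tokens do not interact at $t=0$ and the original model is recovered at $t=1$. The first $O(b)$ Taylor coefficients at zero determine the output to $b$ bits. Tokens communicate only through moments of their keys, and our deformation delays moments of degree $r$ to order $r\log r$ in $t$. Only $2^{O(\Gamma_h(b))}$ products of moments then matter, and each token acts linearly on a space built from these products.

**Theorem 3.2 (Interaction Bounds).** *For every analytic transformer and index (2), there is a constant $C$ such that, after preprocessing in time $O(d\log^C(2d)\,2^{C\Gamma_h(b)})$, any $\mathcal I(S)$ can be enclosed in an interval of radius $2^{|S|-b}$ in time $O((|S|+1)\log^C(2d)\,2^{C\Gamma_h(b)})$.*

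Taking $b=O(\log d)$ gives the following.

**Corollary 3.3 (Almost Output-Linear Time).** *For fixed $k\ge1$ and $c>0$, all interactions of order at most $k$ can be certified to error $d^{-c}$ in total time $d^{k+o(1)}$.*

**Certifying Fourier Explanations.** For a surrogate $g=\sum_k g_k\chi_{S_k}$ in the Fourier basis, the mean squared residual is $\mathbb E v^2-2\sum_kg_k\hat v(S_k)+\sum_kg_k^2$. The variance of the game is $\mathbb Ev^2-\hat v(\emptyset)^2$. Since $f^2$ is again an analytic transformer, Theorem 3.2 encloses both to error $O((1+\sum_k|g_k|)2^{-b})$. This bounds the faithfulness, one minus their ratio, whenever the lower bound on the variance is positive.

## 4 Complexity Analysis

The rate $\Gamma_h$ is optimal, including its logarithmic factor. Full proofs are in Appendix B.

**Theorem 4.1 (Hardness for a Fixed Model).** *Let $h\ge1$, let $\sigma$ be a non-polynomial admissible activation, and choose causal or bidirectional attention. There is a fixed model, consisting of one block with two heads of dimension $h$ and eight $\sigma$-neurons, mean pooling, and a logistic output, such that:*

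*(i) Computing one Shapley value to error $2^{-b}$, with $b$ in unary, is #P-hard under Turing reductions.*

*(ii) Under ETH, there is $c>0$ such that this cannot be done in time $\mathrm{poly}(d,b)\,2^{c\Gamma_h(b)}$.*

*(iii) Unconditionally, for every large $b$, some input requires rank $2^{\Omega(\Gamma_h(b))}$ of every tensor train that is uniformly within $2^{-b}$ of its game.*

*Proof Sketch.* We place the $n=g^h$ vertices of a graph on a grid of keys. The attention matrix is a Kronecker power of a Vandermonde matrix, so inverting it costs only $O(g\log g)$ bits. This lets the logit count the edges inside a coalition, to leading order. The logistic function supplies the first $O(n)$ odd powers of this count, which detect independent sets. The total precision is $b=O(g^{h+1}\log g)$, so $\Gamma_h(b)=O(n)$.

The output non-linearity in Theorem 4.1 and the analyticity in Theorem 3.2 are both needed.

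**Proposition 4.2 (Boundary Cases).** *(i) For one analytic block followed only by mean pooling, every index (2) is computable to error $2^{-b}$ in time $\mathrm{poly}(d,b)$. (ii) For mean pooling followed by one ReLU, ETH rules out computing Shapley values to error $2^{-b}$ in time $\mathrm{poly}(d,b)\,2^{cb}$, for some $c>0$.*

## 5 Related Work

**Certified Shapley Values.** Boetius et al. (2026) and Anonymous (2026) bound Shapley values and interactions by branch and bound. Unlike our method, theirs handle ReLU networks. Existing hardness results take the model as part of the input (Van den Broeck et al., 2022; Anonymous, 2026). Proposition 4.2(ii) adapts the ReLU gadget of the latter work. Uribarri & Matakos (2026) study the query cost of exact Shapley values when the interaction order is bounded, which we do not assume.

**Tensor Networks.** Shapley values of tensor trains are tractable (Marzouk et al., 2025). Heidari et al. (2026) fit tensor-network surrogates and bound the attribution error *assuming* a uniformly accurate fit. Katar (2026) relates cut rank to Harsanyi interactions and measures it for language models. The passage from a tensor train to its indices is thus known. Our contribution is a guaranteed surrogate for transformers, with optimal rank.

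**Analytic Methods.** Recovering a value from Taylor coefficients at a trivial instance is Barvinok's (2016) interpolation method, from which we take Lemma A.2. On bounded-degree graphs, Patel & Regts (2017) compute $D$ coefficients in time exponential in $D$. In our setting this cost is subexponential. Polynomial expansions of the attention kernel have been used to accelerate forward passes (Keles et al., 2023; Alman & Song, 2023). Equation (5) is a triangular case of Good's (1960) inversion formula, and Lemma A.3 uses the classical generating-function bound for integer partitions. Our reduction uses polynomial interpolation in the manner of Valiant (1979).

## 6 Limitations and Future Work

**Constants.** The model-dependent constants are built into the algorithm and can be enormous for deep models or large weights. Our results are asymptotic, and we claim no practical speed-up over VeriDAP.

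**Scope.** We treat bounded tokens that are removed by baseline substitution. The lower bounds concern particular models and use high-precision continuous tokens, as in patch embeddings. They leave open whether typical trained models, or fixed vocabularies, are easier.

## 7 Conclusion

For fixed analytic transformers, certifying Shapley values is near-linear in the context length. The difficulty lies in the precision, whose worst-case cost under ETH is $\exp(\Theta((b/\log b)^{h/(h+1)}))$.

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- Anonymous. Towards tractable, provably exact Shapley interactions and beyond in neural networks. Submitted to ICLR 2027, 2026.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- D. Boetius, S. Bassan, G. Katz, S. Leue, and T. Sutter. Verified SHAP: Provable bounds for exact Shapley values of neural networks. *ICML*, 2026.
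- I. J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.*, 1960.
- M. Grabisch and M. Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. *Int. J. Game Theory*, 1999.
- F. Heidari, C. Li, and G. Rabusseau. Tractable Shapley values and interactions via tensor networks. *AISTATS*, 2026.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
- O. Katar. Cut rank of coalitional value tensors counts cross-cut Harsanyi interactions. arXiv:2611.41712, 2026.
- F. D. Keles, P. M. Wijewardena, and C. Hegde. On the computational complexity of self-attention. *ALT*, 2023.
- R. Marzouk, S. Bassan, and G. Katz. SHAP meets tensor networks: Provably tractable explanations with parallelism. *NeurIPS*, 2025.
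- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.
- G. Uribarri and A. Matakos. The price of exact Shapley values. arXiv:2612.00325, 2026.
- L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 1979.
- G. Van den Broeck, A. Lykov, M. Schleich, and D. Suciu. On the tractability of SHAP explanations. *J. Artif. Intell. Res.*, 2022.

## A Proofs of the Upper Bounds

### A.1 Deforming Attention

Let $X_0=[-1,1]^m$. Inductively, choose a box $Y_\ell\ni0$ containing every $V_{\ell a}(X_{\ell-1})$, and a box $X_\ell$ containing $F_\ell(X_{\ell-1}\times Y_\ell^H)$. Let $B$ bound all $|\langle Q_{\ell a}(z),K_{\ell a}(z')\rangle|$ with $z,z'\in X_{\ell-1}$. Choose $r_0\ge1$ with $\sum_{r>r_0}B^r/r!\le e^{-B}/2$, and an integer $A\ge2$ with $2^A>r_0!$. Define
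$$w(0):=0,\qquad w(r):=1+\lfloor\log(r!)/A\rfloor\quad(r\ge1),\qquad \kappa_t(x):=\sum_{r\ge0}t^{w(r)}\frac{x^r}{r!}.$$
For $|t|<2$ we have $|t|^{w(r)}\le2\sqrt{r!}$, so $\kappa$ is holomorphic on $\{|t|<2\}\times\mathbb C$. Since $w(r)=1$ for $1\le r\le r_0$,
$$\kappa_t(x)\ge1-t+te^x-e^{-B}/2\ge e^{-B}/2\qquad(t\in[0,1],\ x\in[-B,B]).\tag{3}$$

Define $f_t$ by replacing the exponentials in (1) with $\kappa_t$ and multiplying every $o^\ell_{ia}$ by $t$. Then $f_1=f$. For $t\in[0,1]$, induction and (3) show that each attention output is $t$ times a convex combination of values. It therefore lies in $Y_\ell$, and $z_i^\ell(t)\in X_\ell$.

**Lemma A.1 (Uniform Holomorphy).** *There are $\delta,C_0>0$ such that, for all $d$ and all inputs, $t\mapsto f_t$ is holomorphic and bounded by $C_0$ on $U_\delta:=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\}$.*

*Proof.* Let $t^\circ$ be the point of $[0,1]$ nearest to $t$. We prove by induction on $\ell$ that for every $\eta>0$ there is $\delta>0$, independent of $d$ and the input, such that all $z_i^\ell$ are holomorphic on $U_\delta$ and $\|z_i^\ell(t)-z_i^\ell(t^\circ)\|\le\eta$. The case $\ell=0$ is trivial.

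The maps of layer $\ell$ extend holomorphically to neighbourhoods of their boxes. Hence the summands in the deformed numerator and denominator are holomorphic and uniformly continuous in $(t,z_i^{\ell-1},z_j^{\ell-1})$ on a fixed compact complex neighbourhood of $[0,1]\times X_{\ell-1}^2$.

Divide both sums by $|J(i)|$. An average changes by no more than its terms do. For small $\delta$, the induction hypothesis therefore makes both averages arbitrarily close to their values at $t^\circ$, uniformly in $d$. At $t^\circ$, the numerator is bounded and the denominator is at least $e^{-B}/2$. Thus $o_{ia}^\ell(t)$ is holomorphic and uniformly close to $o_{ia}^\ell(t^\circ)\in Y_\ell$. Uniform continuity of $F_\ell$ completes the induction. ∎

**Lemma A.2 (Interpolation).** *There are $D=\Theta(b)$ and rationals $\omega_0,\dots,\omega_D$, computable in time $\mathrm{poly}(b)$, such that $|f-\sum_{r\le D}\omega_r[t^r]f_t|\le2^{-b-1}$ on every input.*

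*Proof.* For $0<a<1$ and $|\zeta|\le1$, the real part of $\ln(1-a\zeta)$ lies in $[\ln(1-a),\ln2]$ and its imaginary part in $[-\pi/2,\pi/2]$. For $a$ near $1$, the function $\ln(1-a\zeta)/\ln(1-a)$ thus maps the closed unit disc into $U_{\delta/2}$, fixing $0$ and $1$. Approximating it gives a fixed rational polynomial $\psi$ that fixes $0$ and $1$ and maps a closed disc of radius $\rho>1$ into $U_\delta$.

By Cauchy's estimate, the degree-$D$ Taylor polynomial of $f_{\psi(\zeta)}$ has error at most $C_0\rho^{-D}/(\rho-1)$ at $\zeta=1$. Its value there is the stated sum, with $\omega_r=\sum_{k\le D}[\zeta^k]\psi^r$. ∎

### A.2 Moment Variables

Introduce a variable $M_u$ for each $u=(\ell,a,\alpha,c)$ with $\alpha\in\mathbb N_0^h$, $c\in\{0,\dots,m\}$ and $(\alpha,c)\ne(0,0)$. Its *weight* is $w_u:=w(|\alpha|)+\mathbb 1[c\ne0]\ge1$. A monomial $M^\nu$ has weight $w\cdot\nu=\sum_uw_u\nu_u$. For a token $z$, define formal power series in $M$ by $Z^0=z$ and
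$$O^\ell_{ac}=\frac{\sum_\alpha Q_{\ell a}(Z^{\ell-1})^\alpha M_{\ell a\alpha c}}{1+\sum_{\alpha\ne0}Q_{\ell a}(Z^{\ell-1})^\alpha M_{\ell a\alpha0}}\quad(c\in[m]),\qquad Z^\ell=F_\ell(Z^{\ell-1},O_1^\ell,\dots,O_H^\ell),$$
$$\Phi_u(z;M)=K_{\ell a}(Z^{\ell-1})^\alpha\,V_{\ell a}(Z^{\ell-1})_c\,/\,\alpha!,\qquad\text{where }V_{\ell a}(\cdot)_0:=1.$$
Maps act on series through their Taylor expansions at the constant term. Let $G(z;M)$ be the first coordinate of $Z^L$. The system is *triangular*: $\Phi_u$ involves only variables of layers before that of $u$.

Since $\kappa_t(\langle q,k\rangle)=\sum_\alpha t^{w(|\alpha|)}q^\alpha k^\alpha/\alpha!$, induction on the layers gives $z_i^\ell(t)=Z^\ell(z_i;M^{(i)})$ in $\mathbb R[[t]]$, where
$$M_u^{(i)}=\frac{t^{w_u}}{|J(i)|}\sum_{j\in J(i)}\Phi_u(z_j;M^{(j)}),\qquad\text{and so}\qquad f_t=G(z_d;M^{(d)}).\tag{4}$$

**Lemma A.3 (Few Monomials).** *The number $P$ of monomials of weight at most $D$ is $2^{O(\Gamma_h(D))}$.*

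*Proof.* Assume $D$ is large. Define $g$ by $g^{h+1}\log g=D$, so that $g^h=\Theta(\Gamma_h(D))$, and let $\theta=1/(g\log g)$. From $P\le\sum_\nu e^{\theta(D-w\cdot\nu)}$ we obtain
$$\ln P\le g^h-\sum_u\ln(1-e^{-\theta w_u}).$$
There are $O((r+1)^{h-1})$ variables with $|\alpha|=r$. Those with $r\le\sqrt g$ contribute $O(g^{h/2}\log g)=O(g^h)$ in total. For $r>\sqrt g$, the bound $r!\ge r^{r/2}$ gives $\theta w_u\ge r/(4Ag)$. Expanding the logarithm, these variables contribute at most a constant times
$$\sum_{k\ge1}\frac1k\sum_{r\ge1}r^{h-1}e^{-kr/(4Ag)}=O\Big(\sum_{k\ge1}\frac{g^h}{k^{h+1}}\Big)=O(g^h).\qquad∎$$

### A.3 Separating the Tokens

**Lemma A.4 (Factorisation).** *There is a space of dimension $R\le(D+1)P^2+1$, whose basis vectors have levels in $\{-1,\dots,D\}$, such that*
$$\sum_{r\le D}\omega_r[t^r]f_t=\beta^\top(I+N_1(z_1))\cdots(I+N_d(z_d))\gamma,$$
*where $\beta,\gamma$ do not depend on the tokens and every $N_j(z)$ strictly raises the level.*

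*Proof.* We first construct a space $W$ with levels $0,\dots,D$ and operators $A_j(z)=I+N_j(z)$, allowing a final vector $\gamma(z_d)$ that depends on the last token.

*Causal attention.* By triangularity, the equations $T_u=M_u+t^{w_u}\Phi_u(z;T/j)$ define a tuple $T=T_{j,z}$ of series in $(t,M)$. By (4), $T_{j,z_j}$ maps the running sum $(j-1)M^{(j-1)}$ to $jM^{(j)}$, starting from zero.

Give $t$ weight one, and let $W$ consist of the series in $(t,M)$ modulo monomials of total weight above $D$. Every term of $T_u$ has weight at least $w_u$. Hence substituting $T_{j,z}$ for $M$ is a well-defined linear operator $A_j(z)$ on $W$. Let the level of a monomial be its exponent of $t$. Since $T\equiv M\pmod t$, the operator $A_j(z)-I$ raises the level.

Set $\gamma(z)=G(z;M/d)$. Then
$$A_1(z_1)\cdots A_d(z_d)\gamma(z_d)=\gamma(z_d)\circ T_{d,z_d}\circ\dots\circ T_{1,z_1},$$
which equals $f_t$ modulo $t^{D+1}$ at $M=0$. It remains to set $\beta(t^rM^\nu)=\omega_r\mathbb 1[\nu=0]$.

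*Bidirectional attention.* All $M^{(i)}$ equal the solution $M^*$ of $M_u^*=t^{w_u}\Psi_u(M^*)$, where $\Psi_u=\frac1d\sum_j\Phi_u(z_j;\cdot)$. Every series $G$ in $M$ with coefficients in $\mathbb R[[t]]$ satisfies
$$G(M^*)=\sum_\nu t^{w\cdot\nu}\,[M^\nu]\big(G\,\Psi^\nu\big).\tag{5}$$
Indeed, no $\Psi_u$ involves the variables of the last layer, so extracting their coefficients acts on $G$ alone. Summing over their exponents substitutes $t^{w_u}\Psi_u$ for each of these variables in $G$. What remains is (5) with one layer fewer, and induction applies. All sums are finite modulo any power of $t$.

With new variables $\lambda_u$ of weight $w_u$,
$$\Psi^\nu=\nu!\,[\lambda^\nu]\prod_{j=1}^d\exp\Big(\frac1d\sum_u\lambda_u\Phi_u(z_j;M)\Big).$$
Let $W$ consist of the series in $(\lambda,M)$ modulo monomials whose $\lambda$-part or $M$-part has weight above $D$. The level is the weight of the $\lambda$-part. Let $A_j(z_j)$ multiply by the $j$-th exponential, so that $A_j-I$ raises the level. By (5), the required identity holds with $\gamma(z)=G(z;M)$ and $\beta(\lambda^\nu M^{\nu'})=\nu!\,\omega_{w\cdot\nu}\mathbb 1[\nu=\nu']$.

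In both cases, adjoin a basis vector $\gamma$ of level $-1$, with $\beta^\top\gamma=0$, $N_j\gamma=0$ for $j<d$, and $N_d(z)\gamma=A_d(z)\gamma(z)$. ∎

*Proof of Theorem 3.1.* Lemmas A.2 to A.4 give a real tensor train of the claimed rank with error $2^{-b-1}$. We show how to compute and round it. Call a quantity *moderate* if it is at most $2^{\mathrm{poly}(D,\log d)}$.

By Cauchy's estimates, the Taylor coefficients of order at most $D$ of the layer maps are bounded by $2^{O(D)}$ near the fixed boxes, and are $2^{O(D)}$-Lipschitz in the base point. These maps have a constant number of arguments. Finite differences therefore compute the coefficients to $b'$ bits in time $\mathrm{poly}(D,b')$.

Each column of $N_j(z)$ arises in a number of stages depending only on the model. A stage evaluates truncated Taylor series, sums over $\alpha$, or monomials in previously computed elements of $W$. These are polynomials of degree $O(D)$ with moderate coefficient sums, and they take $\mathrm{poly}(D)$ operations in $W$. The $\ell_1$-norm of coefficients is submultiplicative on $W$. Hence all entries and all error amplification factors are moderate, and $N_j(z)$ is computable to $b'$ bits in time $\mathrm{poly}(R,D,b',\log d)$.

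Round the entries of $N_j(x_j)$ and $N_j(y_j)$ to $b'$ bits, keeping the zeros forced by the levels. Products of more than $D+1$ such matrices vanish, before and after rounding. Expanding $\prod_j(I+N_j)$ thus leaves at most $(d+1)^{D+1}$ terms, each with at most $D+1$ factors of moderate norm. Since $\beta$ is also moderate, $b'=\mathrm{poly}(D,\log d)$ makes the rounding error at most $2^{-b-1}$. ∎

*Proof of Theorem 3.2.* For $\tilde v$, the expectation in (2) equals $\beta^\top B_1\cdots B_d\gamma$, where
$$B_j=A_j(1)-A_j(0)\quad(j\in S),\qquad B_j=pA_j(1)+(1-p)A_j(0)\quad(j\notin S).\tag{6}$$
By the expansion above, every subproduct is a matrix polynomial of degree at most $D+1$ in $p$, with dyadic coefficients of $\mathrm{poly}(D,\log d)$ bits. Precompute the products of factors of the second kind along a balanced binary tree on $[d]$. A query then takes $O((|S|+1)\log(2d))$ exact multiplications and one integration against $\mu$. The inner sum in (2) has $2^{|S|}$ terms, so replacing $v$ by $\tilde v$ changes the index by at most $2^{|S|-b}$. ∎

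## B Proofs of the Lower Bounds and Boundary Cases

### B.1 The Fixed Model

A token consists of a key and two queries in $\mathbb R^h$, a scalar value, and a scalar coefficient $c$. The two heads share keys and values, use one query each, and return scalars $u,u'$. Fix a rational $x_0$ with $\sigma_3:=\sigma'''(x_0)\ne0$. The MLP outputs
$$\sum_{\epsilon\in\{0,1\}^3}(-1)^{3-|\epsilon|}\sigma(x_0+\epsilon_1c+\epsilon_2u+\epsilon_3u')=\sigma_3\,cuu'+(\text{terms of degree}\ge4),\tag{7}$$
which vanishes identically when $c=0$. The model averages (7) over the tokens and applies $\varsigma(x)=1/(1+e^{-x})$.

The Taylor coefficients $\varsigma_r$ of $\varsigma$ are rational. The expansion $\varsigma(x)=\frac12+\sum_{k\ge1\text{ odd}}2x/(x^2+k^2\pi^2)$ shows that $|\varsigma_r|\ge\pi^{-r-1}$ for odd $r$.

**Lemma B.1 (Simulating a Graph).** *Let $g\ge2$ and $n=g^h$. Consider a graph with $n$ vertices and at most $n$ edges, loops allowed, and let $\mathrm{edg}(s)$ count the edges inside $s$. In time $\mathrm{poly}(n)$, one can construct $O(n^2)$ games $v_\iota$ of the fixed model, each depending only on its first $n$ players, and rationals $a_\iota$, such that*
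$$\sum_\iota|a_\iota|\le2^{O(ng\log g)},\qquad \max_s\Big|\sum_\iota a_\iota v_\iota(s)-\mathbb 1[\mathrm{edg}(s)\ge1]\Big|\le(4n)^{-n}.$$

*Proof.* **Counting edges.** Identify the vertices with $\{0,\dots,g-1\}^h$, and let $E_{ij}=\exp(\langle i,j\rangle/g^2)$. This matrix is the $h$-th Kronecker power of a $g\times g$ Vandermonde matrix whose nodes lie in $[1,2]$ and are at least $g^{-2}$ apart. Its Lagrange polynomials have coefficients at most $(3g^2)^{g-1}$, so the entries of $E^{-1}$ are bounded by $2^{O(g\log g)}$.

Write $\mathrm{edg}(s)=s^\top\Lambda s$ with a 0/1 matrix $\Lambda$, and set $C=E^{-\top}\Lambda E^{-1}$. Then
$$\mathrm{edg}(s)=\sum_{i,i'}C_{ii'}(Es)_i(Es)_{i'},\qquad|C_{ii'}|\le2^{O(g\log g)}.$$

For a parameter $\tau$, form a list of $d_0=n+n^2$ tokens.

- First come the *vertex tokens*. Token $j$ has key $j/g$, zero queries and zero coefficient. Its value is $\tau$ in the input and $0$ in the baseline.
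- Then come the *probes*, one for each pair $(i,i')$, identical in input and baseline. A probe has zero key, zero value, and queries $i/g$ and $i'/g$.

The softmax denominators $Z,Z'\le e^hd_0$ of a probe depend on neither $s$ nor $\tau$. Under either mask, its heads return $u=\tau(Es)_i/Z$ and $u'=\tau(Es)_{i'}/Z'$, both of modulus at most $|\tau|$. Give it the coefficient $c=\tau\eta d_0ZZ'C_{ii'}/\sigma_3$. Here $\eta=2^{-O(g\log g)}\le1$ is a power of two small enough that $|c|\le|\tau|$ for all probes. By (7), the pooled logit is
$$Y(\tau,s)=\eta\tau^3\,\mathrm{edg}(s)+O(\tau^4).\tag{8}$$
It is holomorphic with $|Y|\le1$ on a disc $|\tau|\le\tau_0$ that depends only on the model.

**Scaling the logit.** For $k\in[2n]$, append $k-1$ copies of the list with all values and coefficients set to zero. These tokens output zero. Under the causal mask, they do not affect the original tokens. Under the bidirectional mask, they multiply each denominator by $k$, which we cancel by multiplying the vertex values by $k$. In both cases the game is exactly
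$$v_{k,\tau}(s)=\varsigma(Y(\tau,s)/k),$$
and the tokens are valid for $0\le\tau\le1/(2n)$.

**Extracting powers.** By Lagrange's formula, the coefficients of a polynomial of degree $O(n)$ are rational combinations of its values at $0,1,2,\dots$, or at $1,\frac12,\frac13,\dots$, with total absolute weight $2^{O(n\log n)}$.

By (8), for odd $r<2n$, the coefficient $[\tau^{3r}]v_{k,\tau}(s)$ is a polynomial in $1/k$ of degree at most $r$. Its coefficient of $k^{-r}$ is $\varsigma_r\eta^r\mathrm{edg}(s)^r$. Moreover, interpolating $1/x$ as a polynomial in $x^2$ gives an odd polynomial of degree below $2n$ that equals $1$ on $[n]$, with coefficients bounded by $2^{O(n\log n)}$. Combining these facts,
$$\mathbb 1[\mathrm{edg}(s)\ge1]=\sum_{r<2n}\ \sum_{k\le2n}a_{rk}\,[\tau^{3r}]v_{k,\tau}(s),\qquad\sum_{r,k}|a_{rk}|\le2^{O(ng\log g)},\tag{9}$$
with rationals $a_{rk}$ that do not depend on $s$.

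**Replacing coefficients by evaluations.** Let $\xi=2^{-\lceil C_1g\log g\rceil}$ for a large constant $C_1$. The functions $v_{k,\tau}(s)$ are bounded by a constant on $|\tau|\le\tau_0$. At $\tau=0,\xi,\dots,12n\xi$, they therefore differ from their Taylor polynomials of degree $12n$ by at most $2^{O(n\log n)}\xi^{12n}$.

Interpolation at these nodes recovers every Taylor coefficient of order at most $6n$ with error $2^{O(n\log n)}\xi^{6n}$ and total weight $2^{O(n\log n)}\xi^{-6n}$. The implied constants here and in (9) do not depend on $C_1$. For large $C_1$, substitution into (9) thus gives error at most $(4n)^{-n}/2$, using $2n(12n+1)$ games of length $O(n^3)$.

Finally, round the tokens to $\mathrm{poly}(n)$ bits. Attention on bounded inputs is Lipschitz in the maximum norm, uniformly in the length, and hence so is the model. Rounding therefore adds at most $(4n)^{-n}/2$. All non-vertex tokens remain identical in input and baseline. ∎

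### B.2 Consequences

*Proof of Theorem 4.1.* Choose $b=\Theta(g^{h+1}\log g)$ such that $2^{-b}\sum|a_\iota|\le(4n)^{-n}$ in Lemma B.1. Then $\Gamma_h(b)=\Theta(n)$.

*(i) and (ii).* Take a graph with $n_0$ vertices, $m_0$ edges and $I_k$ independent sets of size $k$. Choose the least $g\ge2$ with $n=g^h\ge2n_0+m_0+1$. For each $r\in\{0,\dots,n_0\}$, add $r+1$ vertices carrying only a loop, and pad to $n$ vertices with isolated ones. By (2), the Shapley value of an added looped vertex in the game $\mathbb 1[\mathrm{edg}\ge1]$ is
$$\int_0^1(1-p)^r\,\Pi(p)\,dp,\qquad\Pi(p):=\sum_kI_k\,p^k(1-p)^{n_0-k}.$$
It is an integer multiple of $1/n!$. Shapley values are linear and unaffected by null players. Hence $O(n^2)$ queries to the fixed model at error $2^{-b}$ determine this number to within $3(4n)^{-n}<1/(2\cdot n!)$, and so exactly.

The polynomials $(1-p)^r$ span all polynomials of degree at most $n_0$. These integrals therefore determine $\Pi$, and all $I_k$, by rational linear algebra.

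Counting independent sets, equivalently solutions of monotone 2-SAT, is #P-hard (Valiant, 1979). This proves (i). Under ETH, there is $c_0>0$ such that the independence number cannot be computed in time $O(2^{c_0(n_0+m_0)})$ (Impagliazzo et al., 2001). We make $\mathrm{poly}(n)$ queries of size $\mathrm{poly}(n)$, with $\Gamma_h(b)=O(n_0+m_0)$. This proves (ii).

*(iii).* Take $g$ even, and match the first $n/2$ players with the next $n/2$. As a matrix across this cut, $\mathbb 1[\mathrm{edg}=0]$ is $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^{\otimes n/2}$. Its inverse has absolute row sums at most $2^{n/2}$, so entrywise perturbations below $2^{-n}$ leave it invertible.

Suppose that every $v_\iota$ is within $2^{-b}$ of a tensor train $\tilde v_\iota$ of rank $R$, and fix the null players as absent. Then $1-\sum a_\iota\tilde v_\iota$ is within $2(4n)^{-n}<2^{-n}$ of this matrix and has rank at most $1+O(n^2)R$. Hence $R=\Omega(2^{n/2}/n^2)$. For an arbitrary large precision, use the largest even $g$ whose $b$ does not exceed it. ∎

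*Proof of Proposition 4.2.* *(i).* Write $v(s)=\frac1d\sum_{i}\sum_{\epsilon\in\{0,1\}}\mathbb 1[s_i=\epsilon]\,v^{i\epsilon}(s)$, where $v^{i\epsilon}$ is the output at position $i$ with that token fixed. Its queries $q_a$ are then constants.

Repeat Appendix A with $\kappa_t(x)=1+t(e^x-1)$, which is also bounded below by $e^{-B}/2$ on the range in (3). Only $H(m+1)$ variables of weight one are needed, with $\Phi_{a0}(z)=e^{\langle q_a,K_a(z)\rangle}-1$ and $\Phi_{ac}(z)=e^{\langle q_a,K_a(z)\rangle}V_a(z)_c$. Thus $P=\mathrm{poly}(D)$, and the bidirectional construction on the tokens in $J(i)$ runs in polynomial time. Multiplying by $\mathbb 1[s_i=\epsilon]$ sets one matrix to zero. Apply (6) to each of the $2d$ tensor trains, at precision $b+d$.

*(ii).* By sparsification (Impagliazzo et al., 2001) and the textbook reduction from 3-SAT, ETH implies that Subset Sum with $n$ positive integers $w_j$ and a positive target $q$, all of $O(n)$ bits, requires time $2^{\Omega(n)}$. Add a player $0$ of weight $w_0=1+\sum_{j\ge1}w_j$, and let $v_k(s)=\mathrm{ReLU}(w\cdot s-q-w_0+k)$. Then
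$$v_1-2v_0+v_{-1}=\mathbb 1[w\cdot s=q+w_0].$$
In this game, $\varphi_0=0$ if the instance has no solution, and $\varphi_0\ge2^{-n}/(n+1)$ otherwise. Each $v_k$ is $2^{O(n)}$ times a game of the pooled ReLU model: use the scaled weights as tokens with zero baseline, and one constant token for the offset. Three queries with $b=O(n)$ therefore decide the instance. ∎
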